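\documentclass[twoside,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\phi}{\varphi}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1.}\quad}
\newcommand{\erre}{\mathbb R}
\newcommand{\dt}{\partial_t}
\newcommand{\opA}{A^{2\rho}}
\newcommand{\opB}{B^{2\sigma}}
\newcommand{\opC}{C^{2\tau}}
\newcommand{\calX}{\mathcal X}
\newcommand{\calH}{\mathcal H}
\newcommand{\calS}{\mathcal S}
\newcommand{\calJ}{\mathcal J}
\newcommand{\BR}{\mathcal B_R}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\ub}{\overline u}
\newcommand{\yb}{\overline y}
\newcommand{\mub}{\overline\mu}
\newcommand{\phib}{\overline\varphi}
\newcommand{\Sbar}{\overline S}
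\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{A short proof of the first-order optimality conditions\\
for a fractional tumor growth model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We give a short, self-contained proof of the necessary optimality conditions obtained by Colli, Gilardi and Sprekels (\emph{Mathematics} \textbf{7} (2019), 792) for the distributed control of a viscous Cahn--Hilliard model of tumor growth with three fractional operators. We work under their hypotheses: strict positivity of the first operator, a maximum principle for the second, embeddings of Sobolev type, a smooth but possibly singular potential, regular initial data separated from the singularities, and a regular final target for the nutrient. The main observation is that, after a rearrangement and a truncation of the potential, the state system is a contractive perturbation of three uncoupled linear equations. One inequality then solves the truncated system and inverts its linearization, and the adjoint state is obtained by transposition. The adjoint system, integrated once in time, has the structure of the state system, so that one lemma gives the regularity of both. No Galerkin scheme, time discretization or Yosida regularization is needed.

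\medskip\noindent
\textbf{Key words:} Fractional operators, tumor growth, optimal control, adjoint system, contraction principle, transposition.

\medskip\noindent
\textbf{AMS (MOS) Subject Classification:} 35K55, 35Q92, 49J20, 49K20.
\end{abstract}

\section{Introduction}

In \cite{CGS}, Colli, Gilardi and Sprekels consider the system
\begin{align}
& \dt\phi+\opA\mu=P(\phi)(S-\mu), \label{s1}\\
& \dt\phi+\opB\phi+f(\phi)=\mu, \label{s2}\\
& \dt S+\opC S=-P(\phi)(S-\mu)+u, \label{s3}\\
& \phi(0)=\phi_0,\qquad S(0)=S_0, \label{s4}
\end{align}
in $Q:=\Omega\times(0,T)$, where $\Omega\subset\erre^3$ is a smooth bounded domain and $A$, $B$, $C$ are nonnegative selfadjoint operators in $L^2(\Omega)$. It is a fractional variant of the tumor growth model of \cite{HZO}. The unknowns are the chemical potential $\mu$, the tumor fraction $\phi$ and the nutrient concentration $S$. The function $P$ is a proliferation rate, and $f=F'$ for a potential $F$ such as
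\[
\tfrac14(s^2-1)^2\qquad\text{or}\qquad (1+s)\ln(1+s)+(1-s)\ln(1-s)-c_1s^2 .
\]
The control $u$ describes a supply of drugs or nutrients. It is to be chosen, subject to $u_{min}\le u\le u_{max}$, so as to minimize
\begin{align}
\calJ(u,\phi,S):={}&\frac{\kappa_1}2\int_Q|\phi-\phi_Q|^2+\frac{\kappa_2}2\int_\Omega|\phi(T)-\phi_\Omega|^2\notag\\
&+\frac{\kappa_3}2\int_Q|S-S_Q|^2+\frac{\kappa_4}2\int_\Omega|S(T)-S_\Omega|^2+\frac{\kappa_5}2\int_Q|u|^2. \label{cost}
\end{align}
The main result of \cite{CGS} (Theorem~4.7, together with Theorem~4.6) states that the adjoint system at an optimal control $\ub$ has a unique solution $(q,p,r)$ in a suitable regularity class, and that
\[
\int_Q(r+\kappa_5\ub)(v-\ub)\ge0\quad\text{for all admissible controls }v.
\]
It requires the conditions \eqref{hA}--\eqref{h0} below on the operators, the nonlinearities and the initial data, and the conditions \eqref{hJ}, \eqref{compat} on the control problem.

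The proof in \cite{CGS} treats three systems in turn. The state system is solved by adapting the Yosida regularization and time discretization of \cite{CGSwp}, for which the estimates are given formally. The linearized system is also referred to a time discretization. The adjoint system is solved by a Faedo--Galerkin scheme with artificial viscosity. Separate energy estimates give continuous dependence, Fr\'echet differentiability and uniqueness of the adjoint state. For related models with the Laplacian, differentiability was later derived from the implicit function theorem \cite{CSS,ST}. This still requires solving the linearized system, which is done in \cite{ST} by a Galerkin method. We know of no other proof of the result of \cite{CGS}.

Here we prove that result in full, including the well-posedness and differentiability theorems on which it rests, by means of two lemmas. Lemma~\ref{contraction} says that, once $f$ is truncated and \eqref{s2} is subtracted from \eqref{s1}, all the coupling and nonlinear terms together form a strict contraction relative to three uncoupled linear equations. This gives existence, uniqueness and Lipschitz dependence. The derivative of a contraction is a contraction, so the linearized operator is invertible, and hence so is its transpose. Thus the linearized and adjoint systems are uniquely solvable without any new estimate. Lemma~\ref{regularity} is a time regularity result. For the state, it bounds $\mu$ and so allows us to remove the truncation. For the time-integrated adjoint system, it gives the regularity of $q$ and $p$.

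Several ingredients are borrowed. The basic energy estimate, the separation argument and the existence proof for optimal controls follow \cite{CGS}, and Lemma~\ref{regularity} is a difference quotient counterpart of the second a priori estimate given there. The time integration of the adjoint equation also occurs in \cite{CGS}, as a tool for uniqueness. Inequality \eqref{near} is a nearness condition in the sense of Campanato \cite{Cam}, and the exponential weights go back to Bielecki \cite{Bie}. Eliminating the chemical potential, as we do in Lemma~\ref{regularity}, is customary for the viscous Cahn--Hilliard equation \cite{ES}; for linear equations with time-dependent operator factors, see \cite{ADLO}. Transposition is classical \cite{LM}, and is used for a Cahn--Hilliard control problem in \cite{DG}, for instance. Our proofs rely only on textbook facts.

Section~\ref{STATE} contains the assumptions, the two lemmas and the solution of the state system. Differentiability is proved in Section~\ref{FRECHET}, and the adjoint system and the optimality conditions are treated in Section~\ref{CONTROL}.

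\section{The state system}\label{STATE}

Let $H:=L^2(\Omega)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and let $\|\cdot\|_p$ be the norm of $L^p(\Omega)$. The operators $A,B,C$ are nonnegative and selfadjoint in $H$ with compact resolvents, and $\rho,\sigma,\tau>0$. Powers are defined spectrally. We write $V_A^s:=D(A^s)$, with the graph norm, and likewise for $B$ and $C$. The following conditions are assumed throughout the paper:
\begin{align}
&(\opA v,v)\ge\lambda\|v\|^2\quad\text{for some $\lambda>0$ and all }v\in V_A^{2\rho};\label{hA}\\
&V_A^{2\rho}\subset L^\infty(\Omega),\quad V_B^\sigma\subset L^4(\Omega),\quad V_C^\tau\subset L^4(\Omega),\quad\text{continuously};\label{hemb}\\
&(\opB v,\psi(v))\ge0\quad\text{for all $v\in V_B^{2\sigma}$ and all nondecreasing}\notag\\
&\qquad\text{Lipschitz functions $\psi:\erre\to\erre$ with }\psi(0)=0;\label{hB}\\
&F\in C^3(a,b),\text{ where }-\infty\le a<0<b\le+\infty,\quad F\ge-C_0,\quad F''\ge-C_0,\notag\\
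&\qquad\text{and $f:=F'$ tends to $-\infty$ at $a$ and to $+\infty$ at $b$};\label{hF}\\
&P:\erre\to[0,k]\text{ is Lipschitz continuous, and of class $C^2$ in }(a,b);\label{hP}\\
&\phi_0\in V_B^{2\sigma},\quad S_0\in V_C^\tau,\quad a<a_0\le\phi_0\le b_0<b\ \text{ a.e.\ in }\Omega.\label{h0}
\end{align}
Here $C_0,k\ge0$ and $a_0,b_0$ are constants, and we may suppose that $a_0\le0\le b_0$. These are the hypotheses of \cite{CGS}, except that we omit two which we do not use, namely $V_A^\rho\subset L^4(\Omega)$ and the quadratic growth of $F$. We set
\begin{gather*}
X_A:=L^2(0,T;V_A^{2\rho}),\qquad X_B:=H^1(0,T;H)\cap L^2(0,T;V_B^{2\sigma}),\\
X_C:=H^1(0,T;H)\cap L^2(0,T;V_C^{2\tau}),\qquad \calX:=X_A\times X_B\times X_C,\\
\calX_0:=\{(\eta,\xi,\zeta)\in\calX:\ \xi(0)=\zeta(0)=0\},\qquad \calH:=L^2(Q)^3,
\end{gather*}
and denote by $\BR$ the open ball of radius $R$ about the origin in $L^2(Q)$. A \emph{solution} of the state system is a triplet $y=(\mu,\phi,S)\in\calX$ with $a<\phi<b$ a.e.\ that satisfies \eqref{s1}--\eqref{s4} almost everywhere.

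We recall the linear theory, which follows by expansion in eigenfunctions (see also \cite{LM}). The space $X_B$ is continuously embedded in $C^0([0,T];V_B^\sigma)$, its elements satisfy $\frac d{dt}\|B^\sigma v\|^2=2(\opB v,\dt v)$, and $v\mapsto(\dt v+\opB v,v(0))$ is an isomorphism of $X_B$ onto $L^2(Q)\times V_B^\sigma$. For $\gamma>0$, we use on $L^2(Q)$ the equivalent norm
\[
|w|_\gamma:=\Bigl(\int_0^Te^{-2\gamma t}\|w(t)\|^2\,dt\Bigr)^{1/2}.
\]
Let $v\in X_B$, $v(0)=0$ and $w=\dt v+\opB v$. Squaring this equation and integrating with the weight, we find that
\[
|\dt v|_\gamma^2+|\opB v|_\gamma^2+2\gamma|B^\sigma v|_\gamma^2\le|w|_\gamma^2 .
\]
Also, $e^{-\gamma t}\|v(t)\|\le(2\gamma)^{-1/2}|\dt v|_\gamma$ by the Schwarz inequality. Hence
\begin{equation}\label{lin}
|\opB v|_\gamma\le|w|_\gamma,\qquad
|v|_\gamma+|B^\sigma v|_\gamma+\sup_{0\le t\le T}e^{-\gamma t}\|v(t)\|\le c\,\gamma^{-1/2}|w|_\gamma,
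\end{equation}
where $c$ depends only on $T$. All of this holds for $C^\tau$ and $X_C$ as well.

Now let $I=[a',b']$ be any interval such that
\begin{equation}\label{hI}
[a_0,b_0]\subset I\subset(a,b)\quad\text{and}\quad f(a')\le0\le f(b').
\end{equation}
Let $f_I$ equal $f$ on $I$, $f(a')$ to the left of $I$, and $f(b')$ to the right. Then $f_I$ is bounded and Lipschitz continuous, $f_I'\ge-C_0$, and the primitive $F_I$ that agrees with $F$ on $I$ satisfies $F_I\ge-C_0$. The \emph{truncated problem} is \eqref{s1}--\eqref{s4} for $y\in\calX$, with $f_I$ in place of $f$ and no restriction on the values of $\phi$. We subtract its second equation from the first and add $k\mu$ to both sides. The equations become
\begin{equation}\label{LN}
Ly=N(y)+(0,0,u),
\end{equation}
where, with $G(y):=P(\phi)(S-\mu)$,
\[
Ly:=\begin{pmatrix}(\opA+1+k)\mu\\ \dt\phi+\opB\phi\\ \dt S+\opC S\end{pmatrix},
\qquad
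N(y):=\begin{pmatrix}\opB\phi+f_I(\phi)+k\mu+G(y)\\ \mu-f_I(\phi)\\ -G(y)\end{pmatrix}.
\]
Both map $\calX$ into $\calH$, and $L:\calX_0\to\calH$ is an isomorphism, whose inverse we call $L^{-1}$. Finally, we fix $\omega>1$ and $\theta<1$, and define equivalent norms on $\calH$, by
\[
\omega^2=\frac{1+k+\lambda}{1+k},\qquad \frac1\omega<\theta<1,\qquad
\tn{w}_\gamma:=|w_1|_\gamma+\omega|w_2|_\gamma+(\omega-1)|w_3|_\gamma .
\]

\begin{lemma}\label{contraction}
For every $I$ as in \eqref{hI} and every bounded set $Y\subset\calX$, there is $\gamma>0$ such that
\begin{equation}\label{near}
\tn{N(y+z)-N(y)}_\gamma\le\theta\,\tn{Lz}_\gamma\quad\text{for all $y\in Y$ and all }z\in\calX_0 .
\end{equation}
\end{lemma}

\begin{proof}
Write $y=(\mu,\phi,S)$, $z=(\eta,\xi,\zeta)$, $w:=Lz$ and $\pi:=P(\phi+\xi)$. Then
\[
N(y+z)-N(y)=\bigl(\opB\xi+(k-\pi)\eta,\ \eta,\ \pi\eta\bigr)+(d_1+d_2,\,-d_2,\,-d_1),
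\]
where $d_1:=\pi\zeta+(\pi-P(\phi))(S-\mu)$ and $d_2:=f_I(\phi+\xi)-f_I(\phi)$. We have $0\le\pi\le k$, $|\opB\xi|_\gamma\le|w_2|_\gamma$ by \eqref{lin}, and $\omega^2(1+k)|\eta|_\gamma\le|w_1|_\gamma$ by \eqref{hA}. So the norm of the first triplet is at most
\[
|w_2|_\gamma+\bigl(k+\omega+(\omega-1)k\bigr)|\eta|_\gamma
=|w_2|_\gamma+\omega(1+k)|\eta|_\gamma\le\omega^{-1}\tn{w}_\gamma .
\]
For the second triplet, the Lipschitz continuity of $P$ and $f_I$ gives
\[
\|d_1\|+\|d_2\|\le c\,\bigl(\|\zeta\|+\|S\|_4\|\xi\|_4+(1+\|\mu\|_\infty)\|\xi\|\bigr)\quad\text{a.e.\ in }(0,T).
\]
By \eqref{hemb}, $\|S\|_4$ is bounded in $L^\infty(0,T)$ and $\|\mu\|_\infty$ in $L^2(0,T)$, uniformly for $y\in Y$, and $\|\xi\|_4\le c(\|\xi\|+\|B^\sigma\xi\|)$. The second inequality in \eqref{lin} therefore yields $|d_1|_\gamma+|d_2|_\gamma\le c\,\gamma^{-1/2}\tn{w}_\gamma$, with $c$ independent of $\gamma$, $z$ and $y\in Y$. It remains to take $\gamma$ large.
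\end{proof}

\begin{proposition}\label{truncated}
For every $I$ as in \eqref{hI} and every $u\in L^2(Q)$, the truncated problem has a unique solution $y\in\calX$. The map $u\mapsto y$ is Lipschitz continuous on each ball $\BR$.
\end{proposition}

\begin{proof}
Let $y_*\in\calX$ satisfy $Ly_*=0$ and \eqref{s4}. The solutions are the triplets $y_*+L^{-1}w$, where $w\in\calH$ is a fixed point of
\[
\Phi_u(w):=N(y_*+L^{-1}w)+(0,0,u).
\]
Lemma~\ref{contraction} with $Y=\{y_*\}$ gives $\gamma_0$ such that
\[
\tn{\Phi_u(w)}_{\gamma_0}\le\theta\tn{w}_{\gamma_0}+\tn{N(y_*)}_{\gamma_0}+(\omega-1)R
\quad\text{for }w\in\calH,\ u\in\BR .
\]
Hence a large closed ball $W$ for this norm is mapped into itself by every $\Phi_u$, $u\in\BR$. The lemma with $Y=y_*+L^{-1}W$ gives $\gamma_1$ such that these maps are $\theta$-contractions of $W$ for $\tn{\cdot}_{\gamma_1}$. So each has a fixed point $w_u\in W$, and
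$(1-\theta)\tn{w_u-w_v}_{\gamma_1}\le(\omega-1)|u-v|_{\gamma_1}$ for $u,v\in\BR$.
Finally, if $y$ and $y+z$ are any two solutions for the same $u$, then $Lz=N(y+z)-N(y)$, and \eqref{near} with $Y=\{y\}$ forces $z=0$.
\end{proof}

The second lemma will be applied both to the state and to the adjoint state.

\begin{lemma}\label{regularity}
Let $\pi,\zeta,g\in H^1(0,T;H)$ with $0\le\pi\le k$, and let $\psi:\erre\to\erre$ be Lipschitz continuous with $\psi'\ge-C_0$. Suppose that $\eta\in X_A$ and $\xi\in X_B$ satisfy
\begin{equation}\label{pair}
\dt\xi+\opA\eta=\pi(\zeta-\eta),\qquad \dt\xi+\opB\xi+\psi(\xi)=\eta+g,\qquad \xi(0)=\xi_0\in V_B^{2\sigma}.
\end{equation}
Then
\[
\|\dt\xi\|_{L^\infty(0,T;H)\cap L^2(0,T;V_B^\sigma)}+\|\eta\|_{L^\infty(0,T;V_A^{2\rho})}\le c,
\]
where $c$ depends only on $\opA$, $k$, $C_0$, $T$, and on upper bounds for $\|\opB\xi_0+\psi(\xi_0)\|$ and for the norms of $\pi,\zeta,g,\xi$ in $H^1(0,T;H)$.
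\end{lemma}

\begin{proof}
We first reduce \eqref{pair} to a single equation.

\step{Elimination of $\eta$}
The operators $K(t):=(\opA+\pi(t))^{-1}$ are symmetric and nonnegative in $H$, with $\|K(t)v\|\le\|v\|/\lambda$ and hence $\|\opA K(t)v\|\le(1+k/\lambda)\|v\|$. Thus $\|K(t)v\|_\infty\le c\|v\|$ by \eqref{hemb}, and, by symmetry, $\|K(t)v\|\le c\|v\|_1$ for $v\in H$. Since $K(t)-K(s)=K(t)(\pi(s)-\pi(t))K(s)$, we obtain
\begin{equation}\label{Klip}
\|K(t)-K(s)\|_{\mathcal L(H)}\le c\,\|\pi(t)-\pi(s)\| .
\end{equation}
The first equation says that $\eta=K(\pi\zeta-\dt\xi)$, so the second becomes
\begin{equation}\label{single}
M\dt\xi+\opB\xi+\psi(\xi)=\tilde g,\qquad\text{where }M:=1+K,\quad \tilde g:=g+K(\pi\zeta).
\end{equation}
By \eqref{Klip} and the bound $\|K(t)v\|\le c\|v\|_1$,
\[
\|\tilde g(t)-\tilde g(s)\|\le \|g(t)-g(s)\|+c\,\|\pi(t)-\pi(s)\|+c\,\|\zeta(t)-\zeta(s)\|,
\]
whence $\|\tilde g\|_{H^1(0,T;H)}\le c$.

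\step{Difference quotients}
For $t<0$, put $\xi(t):=\xi_0$, $\pi(t):=\pi(0)$ and $\tilde g(t):=\opB\xi_0+\psi(\xi_0)$. Then the equation in \eqref{single} holds for a.a.\ $t<T$. The total variation of $\tilde g$, including its jump at $0$, is at most $c$. So, with $D_\delta w(t):=(w(t)-w(t-\delta))/\delta$ for $\delta>0$, we have $\int_0^T\|D_\delta\tilde g\|\le c$. The function $v:=D_\delta\xi\in X_B$ satisfies $v(0)=0$ and
\[
M\dt v+\opB v+D_\delta(\psi(\xi))=D_\delta\tilde g-(D_\delta M)\,\dt\xi(\cdot-\delta).
\]
We multiply by $v$. Note that $(D_\delta(\psi(\xi)),v)\ge-C_0\|v\|^2$ and $(Mv,v)\ge\|v\|^2$. Moreover, by \eqref{Klip} and the symmetry of $M$, the function $(Mv,v)$ is absolutely continuous, with derivative at most $2(M\dt v,v)+c\|\dt\pi\|\|v\|^2$. Therefore, for $0\le t\le T$,
\[
\frac12\|v(t)\|^2+\int_0^t\|B^\sigma v\|^2\le\sup_{[0,T]}\|v\|\int_0^T m_\delta,
\]
where
\[
m_\delta:=\|D_\delta\tilde g\|+c\,\|D_\delta\pi\|\,\|\dt\xi(\cdot-\delta)\|+c\,(1+\|\dt\pi\|)\,\|D_\delta\xi\| .
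\]
The $L^2(Q)$ norms of $D_\delta\pi$ and $D_\delta\xi$ do not exceed those of $\dt\pi$ and $\dt\xi$, so $\int_0^Tm_\delta\le c$. Thus $v$ is bounded in $L^\infty(0,T;H)\cap L^2(0,T;V_B^\sigma)$ uniformly in $\delta$. As $\delta\searrow0$, $v$ tends to $\dt\xi$ in $L^2(Q)$, and the bound passes to the limit. The estimate for $\eta=K(\pi\zeta-\dt\xi)$ follows.
\end{proof}

\begin{theorem}\label{state}
Assume \eqref{hA}--\eqref{h0}. For every $u\in L^2(Q)$, problem \eqref{s1}--\eqref{s4} has a unique solution $\calS(u)=(\mu,\phi,S)\in\calX$ with $\mu\in L^\infty(Q)$. For every $R>0$, the map $\calS:\BR\to\calX$ is Lipschitz continuous, and there are a constant $c_R$ and a compact interval $I_R\subset(a,b)$ such that, for all $u\in\BR$, we have $\phi\in I_R$ a.e.\ in $Q$ and
\begin{equation}\label{bound}
\|\mu\|_{L^\infty(0,T;V_A^{2\rho})}+\|\phi\|_{W^{1,\infty}(0,T;H)\cap H^1(0,T;V_B^\sigma)\cap L^\infty(0,T;V_B^{2\sigma})}+\|S\|_{X_C}\le c_R .
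\end{equation}
\end{theorem}

\begin{proof}
Let $u\in\BR$, and let $(\mu,\phi,S)$ solve the truncated problem for some $I$. The constants $c_R$ in the next step depend neither on $u$ nor on $I$.

\step{A priori estimates}
We multiply the truncated equations \eqref{s1}--\eqref{s3} by $\mu$, $\dt\phi$ and $S$, add, and drop the nonnegative terms $\|C^\tau S\|^2$ and $\int_\Omega P(\phi)(S-\mu)^2$. This gives
\[
\lambda\|\mu\|^2+\|\dt\phi\|^2+\frac d{dt}\Bigl(\frac12\|B^\sigma\phi\|^2+\int_\Omega F_I(\phi)+\frac12\|S\|^2\Bigr)\le(u,S).
\]
Since $F_I\ge-C_0$ and $F_I(\phi_0)=F(\phi_0)$, Gronwall's lemma bounds $\mu$, $\dt\phi$ and $S$ in $L^2(Q)$ by $c_R$. Then $\|S\|_{X_C}\le c_R$ by \eqref{s3}, and $\|P(\phi)\|_{H^1(0,T;H)}\le c_R$ by \eqref{hP}. As $f_I(\phi_0)=f(\phi_0)$, Lemma~\ref{regularity} with $(\eta,\xi,\zeta)=(\mu,\phi,S)$, $\pi=P(\phi)$, $\psi=f_I$ and $g=0$ yields
\[
\|\dt\phi\|_{L^\infty(0,T;H)\cap L^2(0,T;V_B^\sigma)}+\|\mu\|_{L^\infty(0,T;V_A^{2\rho})}\le c_R .
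\]
In particular, $|\mu|\le m$ a.e.\ in $Q$, for some $m=m(R)$ independent of $I$.

\step{Separation}
Choose $a_m\in(a,a_0]$ and $b_m\in[b_0,b)$ such that $f\le-m$ on $(a,a_m]$ and $f\ge m$ on $[b_m,b)$, and put $I_R:=[a_m,b_m]$. We now fix a compact interval $I\subset(a,b)$ that contains $I_R$ in its interior; it satisfies \eqref{hI}. The function $\psi(s):=(s-b_m)^+-(a_m-s)^+$ is allowed in \eqref{hB}. Multiplying the second equation by $\psi(\phi)$, we get
\[
\frac12\frac d{dt}\|\psi(\phi)\|^2\le\bigl(\mu-f_I(\phi),\psi(\phi)\bigr)\le0 .
\]
Since $\psi(\phi_0)=0$, we conclude that $\phi\in I_R$ a.e. Hence $f_I(\phi)=f(\phi)$, and we have solved \eqref{s1}--\eqref{s4}. Equation \eqref{s2} now bounds $\opB\phi$ in $L^\infty(0,T;H)$, which completes \eqref{bound}. The same $I$ serves for all $u\in\BR$, so Proposition~\ref{truncated} gives the Lipschitz continuity.

\step{Uniqueness}
Given two solutions with bounded $\mu$, let $m$ be a common bound. The separation argument applies to both, with $f$ in place of $f_I$. So they solve the same truncated problem, and they coincide.
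\end{proof}

\section{The control-to-state mapping}\label{FRECHET}

Fix $\ub\in L^2(Q)$ and put $\yb=(\mub,\phib,\Sbar):=\calS(\ub)$. By Theorem~\ref{state} and \eqref{hemb},
\begin{equation}\label{coeff}
P(\phib),\ P'(\phib),\ f'(\phib)\in L^\infty(Q)\quad\text{and}\quad \Sbar-\mub\in L^\infty(0,T;L^4(\Omega)).
\end{equation}
Hence linearizing \eqref{s1}--\eqref{s3} at $\yb$ gives a bounded operator $E:\calX_0\to\calH$, namely
\[
Ez:=\begin{pmatrix}\dt\xi+\opA\eta-G'z\\ \dt\xi+\opB\xi+f'(\phib)\xi-\eta\\ \dt\zeta+\opC\zeta+G'z\end{pmatrix}
\quad\text{for }z=(\eta,\xi,\zeta),
\]
where $G'z:=P(\phib)(\zeta-\eta)+P'(\phib)(\Sbar-\mub)\xi$.

\begin{theorem}\label{frechet}
Assume \eqref{hA}--\eqref{h0}, and let $\ub\in L^2(Q)$. Then $E:\calX_0\to\calH$ is an isomorphism, and $\calS:L^2(Q)\to\calX$ is Fr\'echet differentiable at $\ub$, with $D\calS(\ub)h=E^{-1}(0,0,h)$.
\end{theorem}

\begin{proof}
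Take $R$ with $\ub\in\BR$, and let $I$ be the interval fixed in the previous proof. We first check that $N$ is Fr\'echet differentiable at $\yb$. Each of the functions $\psi=f_I$ and $\psi=P$ is Lipschitz continuous on $\erre$ and of class $C^2$ near $I_R$, so that
\[
|\psi(s+d)-\psi(s)-\psi'(s)d|\le c\,|d|\min\{1,|d|\}\quad\text{for }s\in I_R,\ d\in\erre .
\]
Consequently, for $z=(\eta,\xi,\zeta)\in\calX$,
\begin{align*}
&|f_I(\phib+\xi)-f_I(\phib)-f'(\phib)\xi|+|G(\yb+z)-G(\yb)-G'z|\\
&\qquad\le c\,|\xi|\,\bigl(|\xi|+|\zeta-\eta|+\min\{1,|\xi|\}\,|\Sbar-\mub|\bigr).
\end{align*}
The norm of $\xi$ in $L^\infty(0,T;L^4(\Omega))$ is at most $c\|z\|_{\calX}$. As $z\to0$ in $\calX$, the bracket tends to zero in $L^2(0,T;L^4(\Omega))$: for the first two terms by \eqref{hemb}, and for the last by dominated convergence in $L^4(Q)$, since $\xi\to0$ in measure. So the right-hand side is $o(\|z\|_{\calX})$ in $L^2(Q)$. The other terms of $N$ are linear and bounded, and thus $N':=DN(\yb)$ exists.

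Now take $y=\yb$ in \eqref{near}, replace $z$ by $sz$, divide by $s$ and let $s\searrow0$. We obtain $\tn{N'z}_\gamma\le\theta\tn{Lz}_\gamma$ on $\calX_0$. By the Neumann series, $L-N'=(1-N'L^{-1})L$ is an isomorphism of $\calX_0$ onto $\calH$. So is $E$, which arises from $L-N'$ by adding the second component to the first.

Finally, for small $h$, the difference $z^h:=\calS(\ub+h)-\yb\in\calX_0$ is $O(\|h\|_{L^2(Q)})$ by Theorem~\ref{state}. Subtracting the equations \eqref{LN} for the two states gives $(L-N')z^h=(0,0,h)+o(\|h\|_{L^2(Q)})$. The same then holds for $Ez^h$, and we apply $E^{-1}$.
\end{proof}

\begin{remark}
Theorems~\ref{state} and~\ref{frechet} contain Theorems~2.6, 3.1 and~3.2 of \cite{CGS}, where Lipschitz continuity and differentiability are stated in norms weaker than that of $\calX$. In the weaker norm, the proof in \cite{CGS} also gives a quadratic bound for the remainder, which is not needed here.
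\end{remark}

\section{The control problem}\label{CONTROL}

For the data of the control problem, we assume that
\begin{equation}\label{hJ}
\begin{gathered}
\kappa_1,\dots,\kappa_5\ge0,\qquad \phi_Q,S_Q\in L^2(Q),\qquad \phi_\Omega,S_\Omega\in H,\\
u_{min},u_{max}\in L^\infty(Q),\qquad u_{min}\le u_{max}\ \text{ a.e.\ in }Q .
\end{gathered}
\end{equation}
A control is \emph{optimal} if it minimizes the cost \eqref{cost}, with $(\mu,\phi,S)=\calS(u)$, over
\[
\Uad:=\{u\in L^2(Q):\ u_{min}\le u\le u_{max}\text{ a.e.\ in }Q\}.
\]

\begin{theorem}
Under the assumptions \eqref{hA}--\eqref{h0} and \eqref{hJ}, an optimal control exists.
\end{theorem}

\begin{proof}
Let $(u_n)$ be a minimizing sequence, with states $y_n=(\mu_n,\phi_n,S_n)$, and let $\Uad\subset\BR$. By \eqref{bound}, along a subsequence, $u_n\to u\in\Uad$ weakly in $L^2(Q)$ and $y_n\to y=(\mu,\phi,S)$ weakly in $\calX$, with $\mu$ bounded. Since $H^1(0,T;V_B^\sigma)$ is compactly embedded in $L^2(Q)$ and $\phi_n\in I_R$, the functions $\phi_n$, $f(\phi_n)$, $P(\phi_n)$ converge strongly in $L^2(Q)$ to $\phi$, $f(\phi)$, $P(\phi)$. Hence $G(y_n)\to G(y)$ weakly in $L^1(Q)$, and $y=\calS(u)$. The functional $\calJ$ is convex and continuous on $L^2(Q)\times X_B\times X_C$, thus weakly lower semicontinuous, and so $u$ is optimal.
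\end{proof}

With $\ub$ and $\yb$ as in Section~\ref{FRECHET}, put
\[
g_1:=\kappa_1(\phib-\phi_Q),\quad g_2:=\kappa_2(\phib(T)-\phi_\Omega),\quad
g_3:=\kappa_3(\Sbar-S_Q),\quad g_4:=\kappa_4(\Sbar(T)-S_\Omega).
\]
The derivative of $\calJ$ with respect to the state is the bounded linear functional
\[
\ell(z):=\int_Qg_1\xi+(g_2,\xi(T))+\int_Qg_3\zeta+(g_4,\zeta(T)),\qquad z=(\eta,\xi,\zeta)\in\calX_0 .
\]
By the Riesz theorem, applied to $\ell\circ E^{-1}$, there is exactly one $(q,p,r)\in\calH$ such that
\begin{equation}\label{transp}
\int_Q(q,p,r)\cdot Ez=\ell(z)\quad\text{for every }z\in\calX_0 .
\end{equation}
We show that this triplet is the solution of the adjoint system of \cite{CGS}, which reads
\begin{align}
&\opA q-p+P(\phib)(q-r)=0,\label{a1}\\
&-\dt(q+p)+\opB p+f'(\phib)p-P'(\phib)(\Sbar-\mub)(q-r)=g_1,\label{a2}\\
&-\dt r+\opC r-P(\phib)(q-r)=g_3,\label{a3}\\
&(q+p)(T)=g_2,\qquad r(T)=g_4 .\label{a4}
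\end{align}
Equation \eqref{a2} is understood in $V_B^{-\sigma}:=(V_B^\sigma)^*\supset H$, with $\langle\opB v,w\rangle:=(B^\sigma v,B^\sigma w)$ for $v,w\in V_B^\sigma$. As in \cite{CGS}, solutions are sought in the class
\begin{equation}\label{areg}
q\in L^\infty(0,T;V_A^{2\rho}),\quad p\in L^2(0,T;V_B^\sigma),\quad q+p\in H^1(0,T;V_B^{-\sigma}),\quad r\in X_C
\end{equation}
(recall that $X_C\subset C^0([0,T];V_C^\tau)$), under the condition
\begin{equation}\label{compat}
\kappa_4S_\Omega\in V_C^\tau .
\end{equation}

\begin{theorem}\label{adjoint}
Assume \eqref{hA}--\eqref{h0}, \eqref{hJ} and \eqref{compat}, and let $\ub\in L^2(Q)$. Then \eqref{a1}--\eqref{a4} has exactly one solution in the class \eqref{areg}, namely the triplet defined by \eqref{transp}.
\end{theorem}

\begin{proof}
Put $g_0:=g_1-f'(\phib)p+P'(\phib)(\Sbar-\mub)(q-r)$. Taking one component of $z$ at a time, we see that \eqref{transp} is equivalent to the identities
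\begin{align}
\int_Qq\,\opA\eta&=\int_Q\bigl(p-P(\phib)(q-r)\bigr)\eta,\label{t1}\\
\int_Q\bigl((q+p)\,\dt\xi+p\,\opB\xi\bigr)&=\int_Qg_0\,\xi+(g_2,\xi(T)),\label{t2}\\
\int_Qr\,(\dt\zeta+\opC\zeta)&=\int_Q\bigl(g_3+P(\phib)(q-r)\bigr)\zeta+(g_4,\zeta(T)),\label{t3}
\end{align}
for all $(\eta,\xi,\zeta)\in\calX_0$.

\step{Uniqueness}
A solution in the class \eqref{areg} satisfies \eqref{t1}--\eqref{t3}, by integration by parts. For \eqref{t2}, one first takes $\xi\in H^1(0,T;V_B^{2\sigma})$ with $\xi(0)=0$, and then approximates a general $\xi$ in $X_B$ by the partial sums of its eigenfunction expansion. So the solution is the triplet \eqref{transp}.

\step{Existence}
Conversely, let $(q,p,r)\in\calH$ satisfy \eqref{t1}--\eqref{t3}. Since $\opA$ is selfadjoint in $L^2(Q)$ with domain $X_A$, \eqref{t1} gives $q\in X_A$ and \eqref{a1}. Next, $g_4\in V_C^\tau$ by \eqref{compat}, so there is $\tilde r\in X_C$ with
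\[
-\dt\tilde r+\opC\tilde r=g_3+P(\phib)(q-r),\qquad \tilde r(T)=g_4 .
\]
Integrating by parts and using \eqref{t3}, we get $\int_Q(r-\tilde r)(\dt\zeta+\opC\zeta)=0$. The second factor ranges over all of $L^2(Q)$, so $r=\tilde r$. This proves the assertions on $r$. In particular, $q-r\in L^2(0,T;L^4(\Omega))$, and $g_0\in L^2(Q)$ by \eqref{coeff}.

It remains to exploit \eqref{t2}. Define $\hat p,\hat g\in H^1(0,T;H)$ by
\[
\hat p(t):=\int_t^Tp(s)\,ds,\qquad \hat g(t):=g_2+\int_t^Tg_0(s)\,ds .
\]
We take $\xi(t)=\int_0^tv(s)\,ds$ with $v\in L^2(0,T;V_B^{2\sigma})$. By Fubini's theorem, \eqref{t2} becomes $\int_Q\hat p\,\opB v=\int_Q(\hat g-q-p)v$. By selfadjointness, $\hat p\in X_B$ and
\begin{equation}\label{integrated}
q+p+\opB\hat p=\hat g .
\end{equation}
Now reverse time: let
\[
(\eta,\xi,\zeta,\pi,g)(t):=\bigl(q,\,-\hat p,\,r,\,P(\phib),\,-\hat g\bigr)(T-t).
\]
Then $\dt\xi(t)=-p(T-t)$, and \eqref{a1} and \eqref{integrated} are precisely the equations \eqref{pair}, with $\psi=0$ and $\xi_0=0$. Lemma~\ref{regularity} gives $p\in L^\infty(0,T;H)\cap L^2(0,T;V_B^\sigma)$ and $q\in L^\infty(0,T;V_A^{2\rho})$. We may therefore write \eqref{integrated} as
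\[
(q+p)(t)=g_2+\int_t^T\bigl(g_0-\opB p\bigr)(s)\,ds\quad\text{in }V_B^{-\sigma}.
\]
This yields $q+p\in H^1(0,T;V_B^{-\sigma})$, equation \eqref{a2}, and $(q+p)(T)=g_2$.
\end{proof}

The main result now follows at once.

\begin{theorem}\label{main}
Assume \eqref{hA}--\eqref{h0}, \eqref{hJ} and \eqref{compat}. Let $\ub\in\Uad$ be optimal, and let $(q,p,r)$ be the unique solution of \eqref{a1}--\eqref{a4} in the class \eqref{areg}. Then
\begin{equation}\label{vi}
\int_Q(r+\kappa_5\ub)(v-\ub)\ge0\quad\text{for every }v\in\Uad .
\end{equation}
If $\kappa_5>0$, then $\ub$ is the $L^2(Q)$-projection of $-r/\kappa_5$ onto $\Uad$, that is,
\[
\ub=\min\{u_{max},\max\{u_{min},-r/\kappa_5\}\}\quad\text{a.e.\ in }Q .
\]
\end{theorem}

\begin{proof}
Let $v\in\Uad$, $h:=v-\ub$ and $z:=D\calS(\ub)h$. Since $\Uad$ is convex, the derivative of the cost at $\ub$ in the direction $h$ is nonnegative. By the chain rule, this means that $\ell(z)+\kappa_5\int_Q\ub h\ge0$. We have $Ez=(0,0,h)$ by Theorem~\ref{frechet}, and $(q,p,r)$ satisfies \eqref{transp} by Theorem~\ref{adjoint}. Hence $\ell(z)=\int_Qrh$, which proves \eqref{vi}. For $\kappa_5>0$, \eqref{vi} is the variational characterization of the projection onto $\Uad$, and this projection acts by pointwise truncation.
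\end{proof}

\begin{remark}
Condition \eqref{compat} serves only to place the adjoint state in the class \eqref{areg}. Without it, the same proof gives \eqref{vi} with $r$ defined by \eqref{transp}.
\end{remark}

\end{document}
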